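# Nearly Tight Bounds on the Search Space for ResNet-Based Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Euclidean radius of the parameter search space needed by a pre-activation ResNet adaptive controller with $n$ degrees of freedom is determined up to a factor of order $\sqrt{\log 2n}$. The setting is the worst case over a unit $C^1$ ball of dynamics, with a uniform reconstruction error $\varepsilon$ on a fixed domain and $\varepsilon$ small in terms of $n$. A radius of $50n\sqrt{\log(1/\varepsilon)}$ suffices with Swish activations. A radius of order $n\sqrt{\log(1/\varepsilon)/\log 2n}$ is necessary for all widths, all numbers of blocks, and all activations with two bounded derivatives. In contrast, a radius of order $\sqrt{n\log(1/\varepsilon)}$ suffices for mean-square accuracy. Furthermore, the number of parameters in the zeroth block times the squared radius must be at least of order $\varepsilon^{-2n}$, and this bound is attained over an explicit range of radii.

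## I. Introduction

Deep neural networks (DNNs) can be adapted online with Lyapunov-based guarantees [1], and the same is true of residual networks (ResNets) [2]. Such guarantees depend on a bound on the ideal weights, which enters the Taylor remainder estimates [3] and hence the gain conditions. Universal approximation theorems do not say how large this bound must be.

Approximation theory has mostly measured other resources. Optimal rates in terms of size are known for ReLU networks [4]–[6], and sharp tradeoffs between width and the largest weight are known at fixed depth for a specially designed activation [7]. Size-independent complexity estimates such as [8] and [9] lead to lower bounds on the product of the layer norms [10]. For $C^1$ functions of $2n$ variables, arguments of that type give a squared Euclidean radius of order $n\log(1/\varepsilon)$. The squared weight norm has also been related to the rank of the represented map at large depth [11], [12].

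Narrow layers impose further limits. A ResNet whose blocks are narrower than its input is not universal if the input map is affine [13]. For autoencoders, topology can prevent uniform reconstruction while allowing reconstruction outside a small set [14]. These results do not determine the weight norm needed when the input map is itself an arbitrary DNN.

Recently, Nino, Patil, Insinger, Eisman, and Dixon [15] developed a target tracking controller with such an architecture. A zeroth block maps the $4n$ measured states to $\mathbb R^n$, and pre-activation residual blocks follow. The weights are confined to a search space of Euclidean radius $\overline\Theta$. However, choosing a search space for a prescribed reconstruction error is left open in [15, Remark 1].

This work answers that question for the unit ball of the $C^1$ dynamics assumed in [15]. With $\ell$ a bound on the activations' first two derivatives and values at zero, the smallest radius that guarantees a sufficiently small error $\varepsilon$ satisfies
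$$
\frac{n}{7\ell}\sqrt{\frac{\log(1/\varepsilon)}{\log 2n}}\;\le\;\overline\Theta_{\min}\;\le\;50\,n\sqrt{\log(1/\varepsilon)},
$$
where the upper bound uses Swish. The key contribution is the lower bound. Its square exceeds the order given by complexity estimates by a factor of $n/\log 2n$. This gain is shown to be impossible for any argument that also applies to the mean-square error.

The proof uses the fact that residual blocks expand volume by at most $e^{\ell^2\overline\Theta^2}$, whatever the dimension. Different plants therefore need well-separated zeroth blocks. The same fact gives a tradeoff between the radius and the size of the zeroth block, and the resulting bounds limit what the stability theorem of [15] can certify.

## II. Deep Residual Neural Network Model

Consider the architecture of [15], with input $\kappa\in\mathbb R^{4n}$ and blocks $i\in\{0,\dots,b\}$, where $b\ge0$. Block $i$ has $m_i\ge1$ hidden layers of arbitrary widths and an output in $\mathbb R^n$. It is given by
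$$
\Phi_i\triangleq T_{i,m_i}\circ\cdots\circ T_{i,0},\qquad T_{i,j}(u)\triangleq V_{i,j}^\top\phi_{i,j}(u).
$$
The map $\phi_{i,j}$ applies a scalar activation to each entry and appends a $1$, so the last row of $V_{i,j}$ holds the biases. The map $\phi_{0,0}$ only appends the $1$, and $\phi_{i,0}$ is the pre-activation for $i\ge1$. The ResNet is
$$
\kappa_1\triangleq\Phi_0(\kappa),\qquad \kappa_{i+1}\triangleq\kappa_i+\Phi_i(\kappa_i),\qquad \Psi(\kappa,\Theta)\triangleq\kappa_{b+1}.
$$
The vector $\Theta$ collects the entries of all $V_{i,j}$, and $\theta_0\in\mathbb R^{p_0}$ collects those of the zeroth block.

**Assumption 1.** There is a constant $\ell\ge1$ such that every activation $\varsigma$ is $C^2$ and satisfies $|\varsigma(0)|\le\ell$, $|\varsigma'|\le\ell$, and $|\varsigma''|\le\ell$.

The experiment in [15] uses $\tanh$ and the Swish function $\sigma(u)\triangleq u/(1+e^{-u})$, and $\ell=1.1$ covers both. With $u_+\triangleq\max\{u,0\}$, Swish satisfies
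$$
\sigma(u)-\sigma(-u)=u,\qquad |\sigma(u)-u_+|\le|u|e^{-|u|}\le1. \tag{1}
$$

## III. Problem Formulation

Let $x\triangleq(q,\dot q)\in\mathbb R^{2n}$ and $x_d\triangleq(q_d,\dot q_d)\in\mathbb R^{2n}$ denote the plant and target states, and let $\kappa\triangleq(x,x_d)$. The ResNet in [15] approximates
$$
h(\kappa)\triangleq f_d(x_d)-f(x),
$$
where $f$ and $f_d$ are the unknown drifts. Let $\mathcal F$ contain the $C^1$ maps $\mathbb R^{2n}\to\mathbb R^n$ whose components and first partial derivatives are bounded by $1$ in absolute value. Let $\mathcal H$ contain all $h$ with $f,f_d\in\mathcal F$. The domain $\Omega$ is normalized to the closed unit ball of $\mathbb R^{4n}$.

A *design* consists of an architecture and a compact search space $\mho$, both chosen before $h$ is known. Its radius is $\overline\Theta\triangleq\max_{\Theta\in\mho}\|\Theta\|$. The design is *$\varepsilon$-accurate* if every $h\in\mathcal H$ admits some $\Theta\in\mho$ with
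$$
\sup_{\kappa\in\Omega}\|h(\kappa)-\Psi(\kappa,\Theta)\|\le\varepsilon. \tag{2}
$$
The objective is to find how small $\overline\Theta$ and $p_0$ can be in an $\varepsilon$-accurate design.

*Remark 1.* In [15], the ideal weights minimize a user-selected strictly convex objective. The lower bounds below hold for every objective. Conversely, any $\Theta$ satisfying (2) minimizes the strictly convex function $\|\cdot-\Theta\|^2$. No claim is made that the adaptation law converges to it.

Logarithms are natural unless a base is shown. The constants implicit in $O(\cdot)$, the positive constants $c_n$, and the threshold $\varepsilon_0>0$ depend only on $n$ and $\ell$.

## IV. Search Space Synthesis

A ReLU network is constructed first and then converted to a Swish network with a small Euclidean norm. For a ReLU network with matrices $V_j$, define $\Pi\triangleq\prod_j(2+2\|V_j\|_F)$.

### A. ReLU Function Approximation

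The construction combines the digit extraction of [4] with the median over shifted grids of [5] and [6]. It is given in full because $\Pi$ must be controlled.

**Lemma 1.** *For integers $K\ge8$ and $1\le L\le K^n$, there is a fully connected ReLU architecture with $O(L)$ layers and $O(K^{2n}/L)$ parameters that approximates every $h\in\mathcal H$ on $\Omega$ with error $O(1/K)$ and with $\Pi\le K^{16n}2^{O(L)}$.*

*Proof.* Let $d\triangleq2n$. The $2n$ components of $f$ and $f_d$ are treated in parallel. After a cutoff, an affine change of variables, and division by a constant, each becomes a function $g$ on $[0,1]^d$ that vanishes on the boundary and has partial derivatives bounded by $1$. It must be approximated for $x\in[1/4,3/4]^d$.

Index the grid points $\nu\in\{0,\dots,K-1\}^d$ by $\iota\triangleq\sum_l\nu_lK^{l-1}$. Set $y_\iota\triangleq\lfloor Kg(\nu/K)\rfloor$, and $y_\iota\triangleq0$ for $\iota\ge K^d$. Then $|y_{\iota+1}-y_\iota|\le1$. This also holds at the ends of rows, because $g$ vanishes on the boundary. For $0\le c<\lceil K^d/L\rceil$, define
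$$
w_c\triangleq\sum_{t=0}^{L-1}(y_{cL+t+1}-y_{cL+t}+1)\,5^{-t}.
$$

For any values $Y_c$ and any integer $0\le\iota<K^d$,
$$
Y_{\lfloor\iota/L\rfloor}=Y_0+\sum_{c\ge1}(Y_c-Y_{c-1})\big((\iota-cL+1)_+-(\iota-cL)_+\big). \tag{3}
$$
Thus one layer of width $O(K^d/L)$ computes $(z,w,j)=(y_{cL},w_c,\iota-cL)$ for $c=\lfloor\iota/L\rfloor$.

Let $\chi$ be a fixed continuous piecewise linear function equal to $r$ on $[r,r+\frac12]$ for $r=0,1,2$. Since $\sum_{t\ge1}2\cdot5^{-t}=\frac12$, the value $\chi(w)$ is the leading digit of $w$. Apply the update
$$
(z,w,j)\mapsto\big(z+\max\{-j,\min\{j,\chi(w)-1\}\},\ 5(w-\chi(w)),\ (j-1)_+\big)
$$
$L$ times. It adds one increment to $z$ while $j\ge1$ and then leaves $z$ fixed, so the final value is $z=y_\iota$. Each update is a ReLU network of size $O(1)$ with weights $O(1)$.

To compute $\iota$ from $x$, use the staircase
$$
\mathsf s(u)\triangleq\gamma^{-1}\sum_{i=1}^K\big((u-i+\gamma)_+-(u-i)_+\big). \tag{4}
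$$
It equals $\lfloor u\rfloor$ when $u\in[0,K]$ has fractional part at most $1-\gamma$. Take $\gamma=1/(2d+1)$, and run the preceding computation with $\nu_l=\mathsf s(Kx_l+r\gamma)$ for each shift $r\in\{0,\dots,2d\}$. For each coordinate, at most one shift has fractional part above $1-\gamma$. Hence at least $d+1$ shifts give $|y_\iota/K-g(x)|\le(d+1)/K$. The median of the $2d+1$ results satisfies the same bound, and it is computed by a fixed ReLU network.

The first four hidden layers hold (4), the indices, (3), and the triples $(z,w,j)$. Their widths are $O(K)$, $O(1)$, $O(K^d/L)$, and $O(1)$. Each of the four matrices leading into them has $O(K^d)$ entries of size $O(K^d)$, and so has norm $O(K^{4n})$. The other $O(L)$ matrices have $O(1)$ entries of size $O(1)$. Since $K$ and $L$ are at most $K^d/L$, the stated bounds follow. ∎

### B. Search Space Design

Rescaled smooth activations can emulate ReLU [16], and depth can replace large weights [17]. Here one amplification of the input serves all layers, so its cost is paid only once.

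**Lemma 2.** *Let $F$ be a ReLU network with $n_0$ inputs, $m\ge1$ hidden layers, and $P$ parameters, and let $t$ be an integer with $2^t\ge\Pi$. There is a Swish network with $O(P+n_0^2t)$ parameters and squared Euclidean norm at most $18(n_0+1)t+m$ that differs from $F$ by at most $2^{-t}\Pi\sqrt P$ everywhere. Its architecture depends only on $t$ and the architecture of $F$.*

*Proof.* Let $u$ be the input with a $1$ appended. Carrying this constant through one extra neuron per layer removes the biases and increases each Frobenius norm by at most $1$. Divide the $j$th matrix by $2+2\|V_j\|_F$. The resulting network $\overline F$ is positively homogeneous, its matrices have norm at most $\frac12$, and $F=2^{-t}\Pi\,\overline F(2^tu)$.

Replace ReLU by $\sigma$ in $\overline F$. By (1), an error $E$ before one layer becomes at most $(E+\sqrt P)/2$ before the next. The output of $\overline F$ therefore changes by at most $\sqrt P$ for every input.

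It remains to produce $2^tu$. A first layer with squared norm $2(n_0+1)$ forms $(\sigma(u),\sigma(-u))$. By (1), the matrix $2\left[\begin{smallmatrix}I&-I\\-I&I\end{smallmatrix}\right]$ maps this vector to $(2u,-2u)$, and its squared norm is $16(n_0+1)$. After $t$ such layers, $[I,\,-I]$ recovers $2^tu$ and is merged into the first matrix of $\overline F$. The factor $2^{-t}\Pi\le1$ is merged into the last. The total squared norm is at most $(2+16t)(n_0+1)+\frac12+\frac m4$. ∎

**Theorem 1.** *Let $\varepsilon\le\varepsilon_0$ and $\overline\Theta\ge50n\sqrt{\log(1/\varepsilon)}$. There is an $\varepsilon$-accurate Swish design with $b=0$ whose search space is the ball of radius $\overline\Theta$ and for which*
$$
p_0=O\big(\varepsilon^{-2n}/\overline\Theta^2+\varepsilon^{-n}\big).
$$

*Proof.* Apply Lemma 2 to the network of Lemma 1, with $t=18n\log_2K+O(L)$ chosen independently of $h$. Since $\sqrt P=O(K^n)$, the total error is $O(1/K)$, which is at most $\varepsilon$ for some $K=O(1/\varepsilon)$. For small $\varepsilon$, the squared norm is at most
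$$
18\cdot5n\cdot18n\log_2K+O(L)\le2400n^2\log(1/\varepsilon)+O(L)\le\tfrac{24}{25}\overline\Theta^2+O(L).
$$
Choose $L=\min\{\lfloor c_n\overline\Theta^2\rfloor,K^n\}$, with $c_n$ small enough that this is at most $\overline\Theta^2$. For small $\varepsilon$, $L\ge1$. The parameter count is $O(K^{2n}/L+t)=O(K^{2n}/L)$. ∎

Residual blocks with zero weights can be appended, so the same holds for every $b$.

### C. Mean-Square Objective

The example objective in [15] is the mean-square error. For that objective, the input can be reduced to scalar codes, as in [18], before it is amplified.

**Proposition 1.** *There is an absolute constant $C$ with the following property. For $\varepsilon\le\varepsilon_0$, there is a Swish architecture with $b=0$ such that every $h\in\mathcal H$ admits $\Theta$ with $\|\Theta\|^2\le Cn\log(1/\varepsilon)$ and $\int_\Omega\|h-\Psi(\cdot,\Theta)\|^2\,\mathrm d\kappa\le\varepsilon^2$.*

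*Proof.* Use the coordinates of Lemma 1 with $L=1$, no shifts, and $\gamma=K^{-2}$. The first stage computes $\iota/K^d$ for $x$ and for $x_d$ from (4), with each $u_+$ replaced by $K^{-3}\sigma(K^3u)$. Precede this layer by $\lceil5\log_2K\rceil$ doubling layers, as in Lemma 2. Its $O(K)$ incoming and outgoing weights are then $O(1/K)$.

Outside a set of measure $O(K^{-2})$, every coordinate of $Kx$ and $Kx_d$ is at distance at least $2\gamma$ from the integers. There, all arguments of $\sigma$ in this layer have magnitude at least $K$. By (1), both indices then have error at most $1$ for large $K$.

The second stage evaluates (3) with $Y_c=y_c/K$ for each component. As a function of a real index, (3) is bounded by $1$ and is $(1/K)$-Lipschitz. This ReLU network has two inputs, $P=O(K^d)$, and $\Pi=O(K^{4d})$. Lemma 2 converts it with error $1/K$, using $t=10n\log_2K+O(1)$.

For large $K$, the squared norm of each stage is at most an absolute multiple of $n\log K$. The error is $O(1)$ on the exceptional set and $O(1/K)$ elsewhere, so some $K=O(1/\varepsilon)$ suffices. ∎

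## V. Lower Bound Analysis

Throughout this section, Assumption 1 holds and $m\triangleq m_0$. Define
$$
S\triangleq\ell^2\overline\Theta^2,\qquad A\triangleq\Big(1+\frac S{m+1}\Big)^{(m+1)/2}\le e^{S/2}.
$$

### A. Estimates Independent of the Number of Blocks

**Lemma 3.** *If $\|\Theta\|\le\overline\Theta$, then the following hold.*

*(a) The Jacobian determinant of $\kappa_1\mapsto\kappa_{b+1}$ is at most $e^S$ in absolute value.*

*(b) $\|\partial^2\Psi/\partial q_1^2\|\le2e^{4S}$, where $q_1$ is the first entry of $\kappa$.*

*(c) For $\kappa\in\Omega$, the map $\theta_0\mapsto\Phi_0(\kappa)$ is $4\ell\sqrt{p_0}\,e^{2S}$-Lipschitz on $\{\|\theta_0\|\le\overline\Theta\}$.*

*Proof.* Let $\nu_{i,j}\triangleq\ell\|V_{i,j}\|_F$. Then $\sum\nu_{i,j}^2\le S$, and the Jacobian of $T_{i,j}$ has Frobenius norm at most $\nu_{i,j}$. Since $2\nu\le e^{\nu^2}$, a product of $r$ distinct factors $\nu_{i,j}$ is at most $2^{-r}e^S$. Moreover, any list of two or more nonnegative numbers satisfies
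$$
1+\prod_{j\ge0}t_j\le(1+t_0t_1)\,e^{\sum_{j\ge2}t_j^2}\le e^{\sum_{j\ge0}t_j^2}. \tag{5}
$$

(a) Let $B_j$ be the Jacobian of $T_{i,j}$ for some $i\ge1$. Let $s_l(\cdot)$ denote singular values in decreasing order, padded with zeros. By the inequalities of Weyl and Horn [19, Sec. 3.3], the moduli of the eigenvalues of $B_{m_i}\cdots B_0$ are weakly log-majorized by $(\prod_js_l(B_j))_l$. Since $u\mapsto\log(1+e^u)$ is convex and increasing, (5) yields
$$
|\det(I+B_{m_i}\cdots B_0)|\le\prod_{l=1}^n\Big(1+\prod_js_l(B_j)\Big)\le e^{\sum_j\nu_{i,j}^2}.
$$
Multiplying over the blocks proves (a).

(b) Let primes denote derivatives in $q_1$, and let $\mu_i\triangleq\prod_j\nu_{i,j}$. By (5), $\prod_i(1+\mu_i)\le e^S$, so $\|\kappa_i'\|\le e^S$. Each layer satisfies $\|(T_{i,j}(u))''\|\le\nu_{i,j}(\|u''\|+\|u'\|^2)$. With $\kappa_0\triangleq\kappa$, iterating through block $i$ yields
$$
\|(\Phi_i(\kappa_i))''\|\le\mu_i\Big(\|\kappa_i''\|+\|\kappa_i'\|^2\sum_j\prod_{l<j}\nu_{i,l}\Big)\le\mu_i\big(\|\kappa_i''\|+2e^{3S}\big).
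$$
Thus $\|\kappa_i''\|+2e^{3S}$ grows by a factor of at most $1+\mu_i$ across block $i$. Since $\kappa_0''=0$, (b) follows.

(c) Let $u_j$ be the augmented vector multiplied by $V_{0,j}^\top$. Then $\|u_0\|\le\ell\sqrt{p_0}$ and $\|u_{j+1}\|\le\nu_{0,j}\|u_j\|+\ell\sqrt{p_0}$, so $\|u_j\|\le2\ell\sqrt{p_0}\,e^S$. The derivative of $\Phi_0$ with respect to $V_{0,j}$ has norm at most $2^{j-m}e^S\|u_j\|$. Summing over $j$ proves (c). ∎

Now consider an $\varepsilon$-accurate design and the function $h=2\varepsilon\cos(q_1/(2\varepsilon))\,[1,0,\dots,0]^\top\in\mathcal H$. Its second difference along $q_1$ at the origin, with step $2\pi\varepsilon$, has norm $8\varepsilon$. The second difference of its approximant therefore has norm at least $4\varepsilon$. Hence some $\Theta\in\mho$ and $\kappa\in\Omega$ satisfy
$$
\|\partial^2\Psi/\partial q_1^2\|\ge\frac1{\pi^2\varepsilon}. \tag{6}
$$
For $\varepsilon\le\varepsilon_0$, Lemma 3(b) then yields
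$$
S\ge\tfrac15\log(1/\varepsilon). \tag{7}
$$
This is the correct dependence on $\varepsilon$. The remaining analysis supplies the dependence on $n$ and $p_0$.

### B. Separation of the Zeroth Blocks

Let $\mathcal N$ contain all maps $\Omega\to\mathbb R^n$ of the form
$$
F(\kappa)=W_m\psi_m\big(W_{m-1}\cdots\psi_1(W_0\kappa)\big),\qquad\sum_j\|W_j\|_F^2\le S.
$$
The widths are arbitrary, and $\psi_j$ applies to each entry its own $1$-Lipschitz function vanishing at $0$. By the AM–GM inequality, every product of distinct factors $\|W_j\|_F$ is at most $\prod_j(1+\|W_j\|_F^2)^{1/2}\le A$. In particular, $F$ is $A$-Lipschitz. Distances in $\mathcal N$ are measured in the supremum norm.

Every centered zeroth block $\Phi_0-\Phi_0(0)$ with $\|\theta_0\|\le\overline\Theta$ belongs to $\mathcal N$. To see this, replace each activation by $z\mapsto(\varsigma(z^0+z)-\varsigma(z^0))/\ell$, where $z^0$ is its argument at $\kappa=0$. Then drop the biases and multiply the outgoing weights by $\ell$.

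**Lemma 4.** *For an $\varepsilon$-accurate design with $\varepsilon\le\varepsilon_0$, the following hold.*

*(a) For some $N\ge c_n\varepsilon^{-2n}$, there are $2^N$ points of $\mho$ whose centered zeroth blocks have pairwise distances at least $\eta\triangleq c_n\varepsilon\,e^{-2S/n}/A$.*

*(b) $m+1\le4S/n$, and $\log A\le(2S/n)\log(1+n/4)$.*

*Proof.* Let $P_1$ and $P_2$ project $\mathbb R^{2n}$ onto its first and last $n$ coordinates. Let $\beta$ be a smooth function equal to $1$ on the unit ball and supported in the open ball of radius $2$. Fix $\alpha\in(0,1]$ such that $v\mapsto\alpha\beta(v)P_jv$ belongs to $\mathcal F$ for $j=1,2$, and set $\tau\triangleq3\varepsilon/\alpha$, so that $\tau\le\frac12$ for small $\varepsilon$.

A maximal $4\tau$-separated set $\{\xi_1,\dots,\xi_N\}$ in the ball of radius $\frac12$ in $\mathbb R^{2n}$ has $N\ge(8\tau)^{-2n}$. For $a\in\{1,2\}^N$, define
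$$
h^a(\kappa)\triangleq\sum_{i=1}^N\alpha\,\beta\Big(\frac{x-\xi_i}\tau\Big)P_{a_i}(x-\xi_i).
$$
The supports are disjoint, so $h^a\in\mathcal H$ with $f_d=0$. With $\zeta_i(v)\triangleq(\xi_i+\tau v,0)\in\Omega$,
$$
h^a(\zeta_i(v))=3\varepsilon P_{a_i}v,\qquad\|v\|\le1. \tag{8}
$$
Let $\Psi^a$ satisfy (2) for $h^a$. Write $\Psi^a=G^a\circ F^a$, where $F^a\in\mathcal N$ is the centered zeroth block. By Lemma 3(a), $|\det DG^a|\le e^S$.

(a) Let $a\ne a'$. After exchanging them if needed, $a_i=1$ and $a_i'=2$ for some $i$. By (8), the map
$$
H(v)\triangleq\big(\Psi^a(\zeta_i(v)),\ \Psi^{a'}(\zeta_i(v))\big)\in\mathbb R^{2n}
$$
satisfies $\|H(v)-3\varepsilon v\|\le\sqrt2\,\varepsilon$ on the unit ball. For $\|w\|\le\varepsilon$, the map $v\mapsto v+(w-H(v))/(3\varepsilon)$ sends the unit ball into itself. By Brouwer's fixed point theorem, the image of $H$ contains the ball of radius $\varepsilon$.

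Let $\Delta$ be the distance between $F^a$ and $F^{a'}$. The image of $H$ lies in the image under $G^a\times G^{a'}$ of
$$
\big\{(u,u'):\ \|u-F^a(\zeta_i(0))\|\le A\tau,\ \ \|u'-u\|\le\Delta\big\}.
$$
This set has volume $O((A\tau\Delta)^n)$, and $G^a\times G^{a'}$ multiplies volume by at most $e^{2S}$. Therefore $\varepsilon^{2n}=O(e^{2S}(A\tau\Delta)^n)$, which proves (a).

(b) This step is a quantitative form of the observation in [11] that each layer pays for the rank it carries. Take $a_1=1$. By the same fixed point argument, $v\mapsto\Psi^a(\zeta_1(v,0))$ maps the unit ball of $\mathbb R^n$ onto a set containing the ball of radius $\varepsilon$. Its Jacobian determinant is thus at least $\varepsilon^n$ in absolute value at some point.

The product of the $n$ largest singular values is submultiplicative. For a matrix of Frobenius norm at most $\nu$, this product is at most $(\nu^2/n)^{n/2}\le e^{(\nu^2-n)/2}$. Applying this to the $m+1$ layers of the zeroth block yields
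$$
\varepsilon^n\le\tau^n\,e^S\,e^{(S-n(m+1))/2}.
$$
Hence $m+1\le3S/n+2\log(3/\alpha)$, which is at most $4S/n$ for small $\varepsilon$ by (7). The bound on $A$ follows because $u\mapsto u\log(1+S/u)$ is increasing. ∎

### C. Compression of the Zeroth Block

The next lemma uses Maurey's sampling method, which was applied to the paths of deep networks in [20]. Here, neurons are sampled and rescaled so that the Euclidean norm is preserved exactly, which allows the layers to be treated one at a time.

**Lemma 5.** *Let $S\ge1$, $0<\eta\le\frac12$, and $Q\triangleq mSA/\eta$. Every subset of $\mathcal N$ with pairwise distances at least $\eta$ has at most $e^{O(Q^6)}$ elements.*

*Proof.* Let $X$ be an $\eta/(16A)$-net of $\Omega$ with $\log|X|=O(\log Q)$. Fix $F\in\mathcal N$ and a hidden layer $j$. Its $l$th neuron has an incoming row $r_l$, an outgoing column $o_l$, and an activation $\varsigma_l$. Set
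$$
Z\triangleq\sum_l(\|r_l\|^2+\|o_l\|^2)\le S,\qquad w_l\triangleq(\|r_l\|^2+\|o_l\|^2)/Z.
$$
If $Z=0$, replace the layer by $M$ neurons with zero weights. Otherwise, draw $M$ neurons independently with probabilities $w_l$. With $\lambda_l\triangleq(Mw_l)^{-1/2}$, give each drawn neuron the row $\lambda_lr_l$, the column $\lambda_lo_l$, and the activation $\lambda_l\varsigma_l(\cdot/\lambda_l)$. Each drawn neuron has squared norm $Z/M$, so the new network belongs to $\mathcal N$.

Let $u$ be the vector multiplied by $W_{j-1}$. The new value of $W_j\psi_j(W_{j-1}u)$ is an average of $M$ independent vectors $o_l\varsigma_l(r_lu)/w_l$. Their mean is the old value, and their norms are at most $S\|u\|$. By McDiarmid's inequality, the deviation exceeds $S\|u\|(1+t)/\sqrt M$ with probability at most $e^{-t^2/2}$. A union bound over $X$ gives a draw that changes $F$ on $X$ by $O(SA\sqrt{(\log Q)/M})$.

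Treat the $m$ layers in turn. For some $M=O(Q^2\log Q)$ with $M\ge4n$, the result is a network in $\mathcal N$ of width $M$ that is within $\eta/8$ of $F$ on $X$. Both maps are $A$-Lipschitz, so they are within $\eta/4$ on $\Omega$. The compressed networks therefore have pairwise distances at least $\eta/2$.

On $\Omega$, all arguments of activations lie in $[-A,A]$. Suppose that two networks of width $M$ have corresponding weights within $\delta_1$, and corresponding activations within $\delta_2$ on $[-A,A]$. Exchanging their layers one at a time shows that their distance is at most
$$
(m+1)A^2M\delta_1+mA\sqrt M\,\delta_2.
$$
Choose $\delta_1$ and $\delta_2$ so that each term equals $\eta/8$. The weights lie in $[-\sqrt S,\sqrt S]$ and fall into $e^{O(mM^2\log Q)}$ such classes. Each of the $mM$ activations is $1$-Lipschitz and vanishes at $0$, so it falls into one of $e^{O(A/\delta_2)}$ classes. No two compressed networks share all their classes. The logarithm of their number is thus
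$$
O\big(mM^2\log Q+m^2A^2M^{3/2}/\eta\big)=O(Q^6).\qquad∎
$$

**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-accurate design, with any widths, depths, and number of blocks, satisfies*
$$
\overline\Theta^2\ge\frac{n^2}{48\,\ell^2\log 2n}\,\log\frac1\varepsilon.
$$

*Proof.* For $n\le3$, the claim follows from (7). Let $n\ge4$. Lemmas 4 and 5 yield $\varepsilon^{-2n}=O(Q^6)$ with $Q=O(S^2A^2e^{2S/n}/\varepsilon)$. Taking logarithms yields
$$
(2n-6)\log\frac1\varepsilon\le12\log A+\frac{12S}n+12\log S+O(1).
$$
By (7), the last two terms sum to at most $S/n$ for small $\varepsilon$. Using Lemma 4(b), $2n-6\ge n/2$, and $1+n/4\le n/2$ yields
$$
\frac n2\log\frac1\varepsilon\le\frac Sn\Big(24\log\frac n2+13\Big)\le\frac{24S}n\log 2n.\qquad∎
$$

**Theorem 3.** *Under the hypotheses of Theorem 2, $p_0\overline\Theta^2\ge c_n\varepsilon^{-2n}$.*

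*Proof.* If $p_0\ge\varepsilon^{-2n}$, the claim follows from (7). Otherwise, (7) gives $\log p_0=O(S)$. By Lemmas 3(c) and 4(a), the ball of radius $\overline\Theta$ in $\mathbb R^{p_0}$ contains $2^N$ points with pairwise distances at least $\eta/(8\ell\sqrt{p_0}\,e^{2S})$. By (7) and $A\le e^{S/2}$, $\log(1/\eta)=O(S)$. Comparing volumes yields
$$
N\log2\le p_0\log\big(1+16\ell\sqrt{p_0}\,e^{2S}\,\overline\Theta/\eta\big)=O(p_0S).\qquad∎
$$

*Remark 2.* Theorems 1 and 3 agree up to constants depending on $n$ and $\ell$ when $2500n^2\log(1/\varepsilon)\le\overline\Theta^2\le\varepsilon^{-n}$. Theorem 1 uses no residual blocks. In this range, residual blocks can therefore reduce the required size of the zeroth block by at most a factor independent of $\varepsilon$.

*Remark 3.* The lower bounds use only $f_d=0$ and inputs with $x_d=0$. They already hold for a target at rest at the origin.

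## VI. Consequences for the Stability Analysis

In [15, Theorem 1], the tracking and weight estimation errors converge to a ball of radius $r_{\mathcal U}\ge\sqrt{\delta/\lambda_V}$. Here $\delta\ge k_3\overline\Theta^2/2$, $\lambda_V$ is a rate parameter, and $k_1,k_2,k_3$ are the gains. The search space is convex with nonempty interior. Following [3], the Taylor remainder between any two points $\Theta,\Theta'\in\mho$ is bounded by $\rho_0(\|\kappa\|)\|\Theta-\Theta'\|^2$, with $\rho_0$ nondecreasing.

Suppose that the known bounds on the target satisfy $2(\overline q_d+\overline{\dot q}_d)\ge1$, so that the approximation domain of [15] contains the unit ball. With $k_{\min}\triangleq\min\{k_1,k_2/3,k_3/2\}$, the gain condition of that theorem implies
$$
\lambda_V<k_{\min},\qquad k_2k_{\min}>3\overline\Theta^2\rho_0(1)^2. \tag{9}
$$

**Corollary 1.** *In this setting, let Assumption 1 hold and let $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-accurate design satisfying (9) has*
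$$
r_{\mathcal U}>\overline\Theta\ge\frac n{7\ell}\sqrt{\frac{\log(1/\varepsilon)}{\log 2n}},\qquad k_2\overline\Theta>\frac3{2\pi^2\varepsilon}.
$$

*Proof.* Since $\lambda_V<k_3/2$, $r_{\mathcal U}>\overline\Theta$, and Theorem 2 applies.

For the second claim, the remainder bound limits the second derivative of $\Psi$ along any unit parameter direction to $2\rho_0(1)$ for $\kappa\in\Omega$. This holds in the interior of $\mho$, and by continuity on all of $\mho$. As in [21], a change of input can be transferred to the first layer: adding $t$ to $q_1$ is equivalent to adding $t$ times the first row of $V_{0,0}$ to its bias row. Thus (6) yields $2\rho_0(1)\overline\Theta^2\ge1/(\pi^2\varepsilon)$. Finally, (9) and $k_{\min}\le k_2/3$ yield $k_2>3\overline\Theta\rho_0(1)$. ∎

*Remark 4.* Corollary 1 concerns the certificate, which also accounts for the weight estimation error. It does not assert that the actual tracking error is large.

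## VII. Conclusion

For the ResNet architecture of [15] and a unit $C^1$ ball of dynamics, the search radius needed for a small uniform error $\varepsilon$ is of order $n\sqrt{\log(1/\varepsilon)}$, up to a factor of order $\sqrt{\log 2n}$ that remains open. For fixed $n$, the order in $\varepsilon$ is exact, as is the tradeoff with the size of the zeroth block in the range of Remark 2. Consequently, no choice of widths, depths, or search space lets the worst-case reconstruction error tend to zero while the ultimate bound of [15] stays bounded.

## References

[1] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, pp. 1855–1860, 2022.

[2] O. S. Patil, D. M. Le, E. J. Griffis, and W. E. Dixon, "Lyapunov-based deep residual neural network (ResNet) adaptive control," arXiv:2404.07385, 2024.

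[3] O. S. Patil, B. C. Fallin, C. F. Nino, R. G. Hart, and W. E. Dixon, "Bounds on deep neural network partial derivatives with respect to parameters," arXiv:2503.21007, 2025.

[4] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," in *Proc. COLT*, 2018.

[5] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

[6] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *J. Mach. Learn. Res.*, vol. 24, 2023.

[7] B. Li, Z. Shen, H. Yang, and S. Zhang, "Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression," arXiv:2609.25710, 2026.

[8] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," in *Proc. COLT*, 2018.

[9] C. Yun, S. Sra, and A. Jadbabaie, "Are deep ResNets provably better than linear predictors?" in *Proc. NeurIPS*, 2019.

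[10] Y. Jiao, Y. Wang, and Y. Yang, "Approximation bounds for norm constrained neural networks with applications to regression and GANs," *Appl. Comput. Harmon. Anal.*, vol. 65, 2023.

[11] A. Jacot, "Implicit bias of large depth networks: A notion of rank for nonlinear functions," in *Proc. ICLR*, 2023.

[12] E. Boix-Adserà, "On the inductive bias of infinite-depth ResNets and the bottleneck rank," arXiv preprint, 2025.

[13] Q. Zhou, X. Zhou, and X.-S. Yang, "Minimum block width for universal approximation by residual neural networks with inner width one," arXiv:2607.04597, 2026.

[14] M. D. Kvalheim and E. D. Sontag, "Why should autoencoders work?" arXiv:2310.02250, 2023.

[15] C. F. Nino, O. S. Patil, J. C. Insinger, M. R. Eisman, and W. E. Dixon, "Online ResNet-based adaptive control for nonlinear target tracking," arXiv:2503.14372, 2025.

[16] S. Zhang, J. Lu, and H. Zhao, "Deep network approximation: Beyond ReLU to diverse activation functions," *J. Mach. Learn. Res.*, vol. 25, 2024.

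[17] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei, "Deep neural network approximation theory," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[18] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," in *Proc. ICLR*, 2021.

[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[20] A. R. Barron and J. M. Klusowski, "Approximation and estimation for high-dimensional deep learning networks," arXiv:1809.03090, 2018.

[21] C. Ma and L. Ying, "On linear stability of SGD and input-smoothness of neural networks," in *Proc. NeurIPS*, 2021.
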